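# When does local unanimity characterize Top Trading Cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang (2025) characterize Top Trading Cycles (TTC) by local unanimity and group strategy-proofness when any object can be ranked first, and by local unanimity and strategy-proofness when any two objects can be ranked first and second. We study deterministic mechanisms on an arbitrary common domain of strict preferences. We determine exactly the domains on which local unanimity and group strategy-proofness characterize TTC, and exactly those on which local unanimity and weak group strategy-proofness do. The second condition, *Fallback Richness*, is also necessary and sufficient for strategy-proofness if the domain satisfies a regularity condition or there are at most four agents. With $n$ agents, $n-1$ preferences can suffice, compared with the $n(n-1)$ required before. On general domains, deciding whether local unanimity and strategy-proofness characterize TTC is coNP-hard.

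**Keywords:** housing market model; top trading cycles; local unanimity; strategy-proofness; preference domains

**JEL Classification:** C78, D47, D78

## 1 Introduction

In the housing market of Shapley and Scarf (1974), each of $n$ agents owns one indivisible object, and the objects are reallocated without money. The standard mechanism is Top Trading Cycles (TTC). Hu and Zhang (2025) characterize it through *local unanimity*: a group that can give all its members their first choices from its own endowments must be allowed to do so. They prove that this axiom singles out TTC together with group strategy-proofness under *Top-one Richness*, and together with strategy-proofness under *Top-two Richness*. Their examples show that these conditions cannot simply be deleted. This paper asks how much richness is actually needed.

For group strategy-proofness, Theorem 1 gives the exact answer. Every object must be ranked first by some preference or last by all of them.

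For weaker incentive axioms, the answer depends on the objects to which agents turn after losing their first choices. Call $b$ a *fallback* in a set $S$ if some preference has its first choice outside $S$ and ranks $b$ best within $S$. *Fallback Richness* adds one requirement to the condition of Theorem 1: within $S$, each fallback can be ranked second behind any other object that can be a first choice. Theorem 2 shows that local unanimity and weak group strategy-proofness characterize TTC if and only if the domain satisfies Fallback Richness. The same holds for local unanimity, strategy-proofness, and efficiency.

Theorem 3 treats strategy-proofness alone. Fallback Richness is always necessary. It is sufficient if $n\le4$ or if the domain is *regular*, as defined in Section 3. Every Top-two rich domain satisfies both Fallback Richness and regularity, so Theorem 3 contains Hu and Zhang's Top-two theorem. It also applies to much smaller domains. The smallest domains on which the two axioms characterize TTC have exactly $n-1$ preferences, whereas Top-two Richness requires $n(n-1)$. On the domain of all preferences single-peaked on a connected graph, the two axioms characterize TTC exactly when the graph is complete multipartite.

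We do not obtain an exact condition for strategy-proofness alone on irregular domains with $n\ge5$. Theorem 4 shows that this problem is coNP-hard. Thus, unless P = NP, no condition that can be checked in polynomial time is exact on all domains. The conditions of Theorems 1 and 2 can be so checked.

Section 2 presents the model. Section 3 defines the domain conditions and proves two lemmas. Section 4 proves Theorems 1–3, and Section 5 proves Theorem 4.

**Related literature.** Ma (1994) characterizes TTC on the unrestricted domain by individual rationality, Pareto efficiency, and strategy-proofness. Ekici (2024) weakens Pareto efficiency to pair efficiency. Goel and Tamura (2026) identify all domains on which these characterizations hold. Under Top-one Richness, their condition is equivalent to Top-two Richness. Our results therefore cover domains on which Ma's and Ekici's characterizations fail.

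We borrow from these papers in two places. The mechanism in the necessity part of Theorem 2 is Goel and Tamura's, restricted by a trigger of the kind used in Hu and Zhang's single-peaked example. What we add there is that the restricted mechanism is locally unanimous and weakly group strategy-proof. Section 5 uses reports that rank the endowment second, a standard device in proofs of Ma's theorem.

Ekici and Yenmez (2026a) characterize TTC on the unrestricted domain by strategy-proofness and rationality axioms for individuals and pairs. Ekici and Yenmez (2026b) examine those axioms under single-peaked and single-dipped preferences. Their three-agent counterexample moves members of a cycle to their second choices, as our Proposition 1 does. Doi, Ikeda, and Nakamura (2026) weaken group strategy-proofness in a different direction. Kamada and Yasuda (2025) study a version of local unanimity with bounded cycles.

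## 2 The housing market model

Let $I=\{1,\dots,n\}$, with $n\ge3$. We use the same symbol for an agent and his endowment. A **domain** $\mathcal D$ is a nonempty set of strict preferences over $I$, common to all agents. A **mechanism** assigns a bijection from agents to objects to each profile in $\mathcal D^I$. A cycle of agents is **executed** if each member receives his successor's endowment. Cycles may have length one.

A mechanism is:

- **locally unanimous** if it executes every cycle in which each member ranks his successor's endowment first;
- **strategy-proof** if no agent can gain by misreporting;
- **weakly group strategy-proof** if no coalition can make all its members strictly better off by misreporting, and **weakly pairwise strategy-proof** if no coalition of at most two agents can;
- **group strategy-proof** if no coalition can make all its members weakly better off, and one strictly better off, by misreporting;
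- **non-bossy** if no agent can change the allocation without changing his own assignment;
- **Pareto efficient** if its allocation is never Pareto dominated, and **pair efficient** if no two agents ever both gain by swapping their assignments.

TTC lets each remaining agent point to his best remaining object, executes the resulting cycles, removes their members, and repeats. We use the following standard facts. The outcome does not depend on the order in which cycles are removed. TTC is locally unanimous, Pareto efficient, and group strategy-proof (Bird, 1984). No coalition **blocks** its outcome: no coalition can use its own endowments to make all members weakly better off and one strictly better off (Roth and Postlewaite, 1977).

A list of axioms **characterizes TTC on** $\mathcal D$ if TTC is the only mechanism on $\mathcal D$ that satisfies them.

## 3 Local unanimity in submarkets

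### 3.1 Conditions on the domain

Let $T$ be the set of objects ranked first by some preference in $\mathcal D$. Top-one Richness means $T=I$. Top-two Richness means that every ordered pair of distinct objects occupies the first two positions of some preference in $\mathcal D$.

Fix a nonempty $S\subseteq I$. The **favorite** of a preference in $S$ is its best object in $S$. The preference is **direct** in $S$ if this favorite is its overall first choice, and **indirect** otherwise. It has **type** $(a,b)$ in $S$ if $a$ and $b$ are its best and second-best objects in $S$. Define:

- $B(S)$, the set of favorites of the indirect preferences in $\mathcal D$ (the fallbacks);
- $H(S)$, the set of types of all preferences in $\mathcal D$;
- $E(S)\subseteq H(S)$, the set of types of the direct preferences in $\mathcal D$.

We use three conditions.

**Essential Top-one Richness:** Every object outside $T$ is ranked last by every preference in $\mathcal D$.

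**Fallback Richness:** Essential Top-one Richness holds, and $(a,b)\in H(S)$ for every $S$, every $b\in B(S)$, and every $a\in(S\cap T)\setminus\{b\}$.

**Regularity:** For every $S$ and all distinct $a,b\in B(S)$, if both $(a,b)$ and $(b,a)$ are in $H(S)$, then at least one of them is in $E(S)$.

Under Top-two Richness, $E(S)$ contains all ordered pairs of distinct objects in $S$, so all three conditions hold.

Fallback Richness can be checked in time polynomial in $n$ and $|\mathcal D|$. If $\succ$ witnesses $b\in B(S)$, then $S\subseteq S'=\{y:b\succsim y\}$ and $b\in B(S')$. For $a\in S$, a preference of type $(a,b)$ in $S'$ has the same type in $S$. So it suffices to check the at most $n|\mathcal D|$ sets $S'$.

### 3.2 Cycles that are not executed

An **$S$-mechanism** $\phi$ allocates the objects in $S$ among the agents in $S$ at each profile in $\mathcal D^S$. Reports still rank all of $I$, and the axioms of Section 2 apply unchanged. Favorites, types, and directness now refer to $S$.

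At a profile, let each agent point to his favorite. The **weight** of a cycle of this pointing graph is the number of its members whose reports are indirect. Local unanimity says that cycles of weight zero are executed.

A **failure** is a profile together with a cycle $C$ of its pointing graph that $\phi$ does not execute. A member of $C$ who does not receive his favorite $x$ is **denied** $x$; we also say that $x$ is denied. A cycle is **failing** if it is the cycle of some failure.

**Lemma 1.** *Consider a list of axioms consisting of local unanimity, strategy-proofness, and possibly some of non-bossiness, pair efficiency, and weak pairwise strategy-proofness. If the list does not characterize TTC on $\mathcal D$, then there are a set $S$ with $|S|\ge2$ and an $S$-mechanism satisfying the list that has a failure. It can be chosen so that, at every failure, all cycles of the pointing graph are failing.*

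**Proof.** Choose a smallest $S$ admitting an $S$-mechanism $\phi$ that satisfies the list and differs from TTC on $S$. Clearly $|S|\ge2$.

Suppose that the pointing graph at a profile $P$ contains a cycle $K$ that is not failing. Fix the reports of its members. Then $\phi$ executes $K$ whatever the others report. If $K\ne S$, it induces an $(S\setminus K)$-mechanism that inherits every listed axiom, and by minimality this mechanism is TTC. So $\phi$ agrees with TTC at $P$.

Hence all cycles are failing at any profile where $\phi$ differs from TTC. Such profiles exist, and they include the profile of every failure. ∎

An agent **can obtain** an object if some report gives it to him, with the other reports fixed. Strategy-proofness has two immediate consequences.

- **(F1)** An agent who can obtain $x$ receives $x$ under every report with favorite $x$.
- **(F2)** An agent who can obtain $u$ but not $x$ receives $u$ under every report of type $(x,u)$.

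A **variant** of a failure is a failure with the same cycle and the same reports outside the cycle. A failure is **tight** if none of its variants has smaller weight, and **minimal** if no failure at all has smaller weight. Every failure has a tight variant, and minimal failures are tight.

**Lemma 2.** *Assume Essential Top-one Richness and $|S|\ge2$. Consider a tight failure, with cycle $C$, of a locally unanimous and strategy-proof $S$-mechanism.*

*(a) Some member of $C$ is indirect, and no indirect member is denied. If an indirect member switches to a direct report with the same favorite, then $C$ is executed.*

*Assume also Fallback Richness. Let $i$ be any denied member, and let $j$ be the first indirect member reached by going backward along $C$ from $i$. Let $x$ and $u$ be the favorites of $i$ and $j$.*

*(b) We have $(x,u)\in H(S)\setminus E(S)$. If $i$ switches to type $(x,u)$ and $j$ switches to a direct report with favorite $u$, the result is a tight variant in which $j$ is denied $u$.*

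*(c) If the failure is minimal, then $x,u\in B(S)$ and $(u,x)\in H(S)\setminus E(S)$. Moreover, the mechanism is neither pair efficient nor weakly pairwise strategy-proof.*

**Proof.** A favorite in $S$ is not ranked last, so it belongs to $T$. Thus the direct reports used below exist.

(a) The weight is positive by local unanimity. The switch lowers the weight, so $C$ is executed by tightness. By (F1), the switching member received his favorite before the switch as well.

(b) By (a), $i$ is direct, so $j\neq i$ and $u\ne x$. All members on the part of $C$ from $u$ to $i$ are direct. By local unanimity, $i$ can obtain $u$ by ranking it first. By (F1), he cannot obtain $x$.

Since $u\in B(S)$, Fallback Richness provides a report of type $(x,u)$. Under any such report, $i$ receives $u$ by (F2), so $j$ is denied. If this report were direct, we would have a tight failure with a denied indirect member, contrary to (a). So $(x,u)\notin E(S)$, and the switch raises the weight by one. When $j$ then switches to a direct report, he remains denied by (F1), and the weight returns to its original value.

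(c) Reports of type $(x,u)$ are indirect, so $x\in B(S)$. Fallback Richness then gives $(u,x)\in H(S)$.

Start from the variant in (b), which is again minimal. If $j$ ranks $x$ first, he closes the cycle formed by the part of $C$ from $x$ to $j$. This cycle omits the indirect member $i$, so it has smaller weight and is executed. Thus $j$ can obtain $x$ but not $u$.

Let $j$ report type $(u,x)$. He receives $x$, so the indirect member $i$ is denied. By (a), this report cannot be direct, so $(u,x)\notin E(S)$.

At this last profile, $i$ can still obtain $u$, because the path from $u$ to $i$ avoids $j$. So $i$ receives $u$ and $j$ receives $x$, and both gain by swapping. If instead both switch to direct reports with the same favorites, the weight of $C$ falls below that of a minimal failure. Then $C$ is executed, and both gain. ∎

## 4 Characterizations of TTC

### 4.1 Main results

**Theorem 1.** *For every domain $\mathcal D$, the following are equivalent:*

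1. *$\mathcal D$ satisfies Essential Top-one Richness.*
2. *Local unanimity, strategy-proofness, and non-bossiness characterize TTC on $\mathcal D$.*
3. *Local unanimity and group strategy-proofness characterize TTC on $\mathcal D$.*

**Proof.** (1 ⇒ 2) Otherwise, Lemma 1 gives a non-bossy $S$-mechanism with a tight failure. The switch in Lemma 2(a) changes the allocation but not the switching agent's assignment, a contradiction.

(2 ⇒ 3) Group strategy-proofness implies non-bossiness. Indeed, if $i$ changes the assignment of $j$ without changing his own, then $\{i,j\}$ can manipulate at one of the two profiles.

(3 ⇒ 1) Suppose that $w\notin T$ and that some $\succ^*\in\mathcal D$ ranks $w$ above an object $b$. Give each object a strict priority order over agents. Object $w$ gives highest priority to agent $b$, and every other object gives highest priority to its owner. Run the version of TTC in which agents point to their best remaining objects and objects point to their highest-priority remaining agents. This is a hierarchical exchange rule, and all such rules are group strategy-proof and Pareto efficient (Pápai, 2000).

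No cycle of first choices involves $w$, so every such cycle is executed in the first step. Thus the mechanism is locally unanimous. When everyone reports $\succ^*$, it gives $w$ to agent $b$, whereas TTC leaves everyone with his endowment. ∎

The next theorem rules out only those joint misreports from which every participant strictly gains.

**Theorem 2.** *For every domain $\mathcal D$, the following are equivalent:*

1. *$\mathcal D$ satisfies Fallback Richness.*
2. *Local unanimity and weak group strategy-proofness characterize TTC on $\mathcal D$.*
3. *Local unanimity, strategy-proofness, and Pareto efficiency characterize TTC on $\mathcal D$.*

*The equivalence also holds with weak pairwise strategy-proofness in (2), and with pair efficiency in (3).*

**Proof.** Under Fallback Richness, Lemmas 1 and 2(c) give both characterizations with the weaker axioms, and hence with the stronger ones.

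Suppose that Fallback Richness fails. We construct a locally unanimous, weakly group strategy-proof, and Pareto efficient mechanism other than TTC. If Essential Top-one Richness fails, the mechanism in the proof of Theorem 1 suffices.

Otherwise, there are $S$, $b\in B(S)$, and $a\in(S\cap T)\setminus\{b\}$ with $(a,b)\notin H(S)$. Adding an object that is always ranked last to $S$ preserves these properties, so we may assume $I\setminus S\subseteq T$. Let $R=S\setminus\{a,b\}$. Every preference with favorite $a$ in $S$ has its second-best object of $S$ in $R$.

A **loop** is a cycle in $R$ in which each member's favorite in $R\cup\{a\}$ is his successor. Call a profile **special** if:

- (S1) every agent outside $S$ ranks his endowment first;
- (S2) within $S$, agent $b$ has favorite $a$, and agent $a$ has favorite $b$ and is indirect;
- (S3) there is no loop.

Special profiles exist, since all agents in $R$ can rank $a$ first. At a special profile, $(a,b)$ is the only cycle of the pointing graph on $S$.

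The **auxiliary market** has agents $R\cup\{b\}$ and objects $R\cup\{a\}$. Agent $b$ owns $a$. Preferences are as reported, except that $a$ is moved to the bottom of $b$'s ranking.

At a special profile, let $\psi$ give the agents outside $S$ their endowments, give $b$ to agent $a$, and run TTC in the auxiliary market. At all other profiles, let $\psi$ be TTC. By (S3), the first auxiliary cycle runs from agent $b$ through $R$ to object $a$. So agent $b$ receives his second-best object in $S$, and $\psi\ne TTC$.

*Local unanimity.* At a special profile, agent $a$ is indirect. Hence the only cycles of first choices are those of the agents outside $S$, and they are executed.

*Pareto efficiency.* At a special profile, a Pareto improvement cannot change the assignments of the agents outside $S$. It then cannot change that of agent $a$, or that of the recipient of object $a$, whose favorite in $R\cup\{a\}$ is $a$. It would therefore be a Pareto improvement in the auxiliary market, which is impossible.

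*Weak group strategy-proofness.* Suppose that a coalition $J$ changes the true profile $P$ to $P'$ and all its members strictly gain. At least one of the two profiles is special. No agent outside $S$ belongs to $J$: either he has his first choice at $P$, or he moves from his TTC assignment to his endowment. Thus (S1) holds at both profiles, and at both the agents in $S$ receive objects in $S$.

**Case 1: both profiles are special.** Then $a\notin J$. Agent $b$ receives an object in $R$ at both profiles, and his auxiliary ranking of $R$ at $P$ is his true one. So $J$ manipulates TTC in the auxiliary market, a contradiction.

**Case 2: only $P'$ is special.** Take a cycle of the pointing graph on $S$ at $P$. Its members receive their favorites in $S$, so none is in $J$. It is therefore also a cycle at $P'$, and must be $(a,b)$. Hence $a,b\notin J$, and $P$ satisfies (S2). As $P$ is not special, it has a loop. TTC executes this loop, giving its members their favorites in $R\cup\{a\}$. They cannot gain at $P'$, so none is in $J$. The loop is then present at $P'$, a contradiction.

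**Case 3: only $P$ is special.** Then $a\notin J$. At $P'$, TTC gives $a$ to agent $b$. If $b\notin J$, this holds because $a$ and $b$ point to each other. If $b\in J$, it holds because $a$ is the only object in $S$ that he prefers to $\psi_b(P)$. Since agent $a$ has favorite $b$ in $S$, the two agents swap at $P'$.

If $P'$ had no loop, all pointing paths in $S$ would reach agent $b$, who would receive his reported favorite. This favorite would be $a$, making $P'$ special. So $P'$ has a loop $K$. Its members receive objects in $R$ at $P'$, so TTC executes $K$, as otherwise $K$ would block.

Since $P$ has no loop, $K$ meets $J$. The members of $K\cap J$ strictly prefer trading along $K$ to $\psi(P)$. The other members obtain their true favorites in $R\cup\{a\}$ from this trade. So $K$ blocks the TTC outcome of the auxiliary market at $P$, a contradiction. ∎

We now turn to the two axioms of Hu and Zhang's Top-two theorem.

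**Theorem 3.** *Suppose that $\mathcal D$ is regular or that $n\le4$. Then local unanimity and strategy-proofness characterize TTC on $\mathcal D$ if and only if $\mathcal D$ satisfies Fallback Richness. The "only if" part holds for every domain.*

**Proof.** Necessity follows from Theorem 2, since weak group strategy-proofness implies strategy-proofness.

Assume Fallback Richness, and suppose that the axioms do not characterize TTC. Take an $S$-mechanism from Lemma 1, a minimal failure with cycle $C$, and $i,j,x,u$ as in Lemma 2. Then $x,u\in B(S)$, and both $(x,u)$ and $(u,x)$ lie in $H(S)\setminus E(S)$. This contradicts regularity.

It remains to treat $n\le4$. Since $B(I)=\emptyset$, we have $|S|\le3$. Since $x,u\in T$ and neither pair is in $E(S)$, we have $S=\{x,u,w\}$ with $(x,w),(u,w)\in E(S)$. In particular, $w$ is not always ranked last, so $w\in T$. At the failure, $j$ receives $u$ and $i$ is denied $x$. Hence the third agent $k$ receives $x$.

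If $k\in C$, then $k$ is denied $w$, and $j$ is the only indirect member. Lemma 2(c), applied to $k$, gives $(u,w)\notin E(S)$, a contradiction.

So $C$ consists of $x$ and $u$, and $k=w$. Let $k$ report type $(x,w)$. He still receives $x$, so we still have a minimal failure in which $i$ is denied. In its variant from Lemma 2(b), the indirect member $i$ receives $x$ and $j$ is denied $u$. Thus $k$ receives $u$. But $k$ prefers $w$, which he can obtain by ranking it first. This contradicts strategy-proofness. ∎

### 4.2 Applications

**Corollary 1.** *The smallest domains on which local unanimity and strategy-proofness characterize TTC have exactly $n-1$ preferences.*

**Proof.** Essential Top-one Richness is necessary, and it gives $|\mathcal D|\ge|T|\ge n-1$.

For each $a<n$, let $\succ^a$ rank $a$ first and the other objects in the order $1,2,\dots,n$. On this domain, $T=I\setminus\{n\}$ and object $n$ is always last. Also $B(S)\subseteq\{\min S\}$, so the domain is regular. For $a\in S\cap T$ with $a\ne\min S$, the preference $\succ^a$ has type $(a,\min S)$. So Fallback Richness holds, and Theorem 3 applies. ∎

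Let $G$ be a connected graph on the objects. A preference is **single-peaked on** $G$ if, for each $k$, its $k$ best objects induce a connected subgraph. Paths give ordinary single-peakedness, and trees give the notion of Demange (1982).

**Corollary 2.** *On the domain of all preferences single-peaked on a connected graph $G$, local unanimity and strategy-proofness characterize TTC if and only if $G$ is complete multipartite.*

**Proof.** Any list of distinct objects with connected initial segments extends to a preference in the domain, so $T=I$.

Suppose that a preference has type $(a,b)$ in $S$. The objects ranked weakly above $a$ form a connected set that meets $S$ only in $a$. Reorder this set so that it starts at $a$ and has connected initial segments. The result is a direct preference of type $(a,b)$. So $H(S)=E(S)$, and the domain is regular.

A graph is complete multipartite exactly when, for every edge $bc$, each other vertex is adjacent to $b$ or $c$. Suppose this holds. Let $b\in B(S)$ and $a\in S\setminus\{b\}$. In a preference witnessing $b\in B(S)$, some neighbor $c$ of $b$ precedes $b$, so $c\notin S$. Some preference begins with $a,b$ or with $a,c,b$. Hence Fallback Richness holds.

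Conversely, suppose that $a$ is adjacent to neither end of an edge $bc$. For $S=I\setminus\{c\}$, we have $b\in B(S)$. A preference of type $(a,b)$ in $S$ would have the disconnected initial segment $\{a,b\}$ or $\{a,b,c\}$. So Fallback Richness fails. The result follows from Theorem 3. ∎

Among trees, the characterization holds exactly for stars. For a path it holds at $n=3$ and fails for $n\ge4$, in agreement with Hu and Zhang's Proposition 1 and Example 2.

### 4.3 Independence of axioms and the role of regularity

Neither local unanimity nor the incentive axiom can be dropped from the two-axiom characterizations. The no-trade mechanism is group strategy-proof, and it violates local unanimity whenever $|T|\ge2$. When all agents report the same preference, local unanimity fixes only one assignment, so TTC can be altered at that profile without violating it.

Regularity cannot be dropped from Theorem 3 either. The next result identifies a second obstruction.

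**Proposition 1.** *Assume Top-one Richness and Fallback Richness. Suppose that some $S\subsetneq I$ is partitioned into $L\ne\emptyset$, $\{z\}$, and $R$ so that:*

- *every preference with first choice in $L$ has its second-best object of $S$ in $L$;*
- *every preference with first choice $z$ has its second-best object of $S$ in $R$.*

*Then local unanimity and strategy-proofness do not characterize TTC on $\mathcal D$.*

**Proof.** Arrange $C=L\cup\{z\}$ in a cycle, and write $i^+$ for the successor of $i$. At a profile where each $i\in C$ has favorite $i^+$ in $S$, define $\tau:S\to S$ by

$$
\tau(i^+)=\text{$i$'s second-best object in }S\quad(i\in C),\qquad
\tau(r)=\text{$r$'s favorite in }R\cup\{z\}\quad(r\in R).
$$

Call such a profile **special** if every agent outside $S$ ranks his endowment first, and $\tau$ has exactly one cycle $W$, which is not contained in $R$. At a special profile, define $\psi$ as follows:

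- agents outside $S$ keep their endowments;
- each $i\in C$ receives $\tau(i^+)$ if $i^+\in W$, and $i^+$ otherwise;
- each $r\in R\cap W$ receives $\tau(r)$;
- the agents in $R\setminus W$ run TTC among themselves.

This is an allocation because $\tau$ permutes $W$. It does not execute $C$, so it differs from TTC. At all other profiles, let $\psi$ be TTC.

*Special profiles exist.* Since $S\ne I$, there is $b'\in B(S)$. If $b'\notin L$, then $(\ell,b')\in H(S)\setminus E(S)$ for every $\ell\in L$, so $L\subseteq B(S)$. In either case there is $b\in L\cap B(S)$. Let each $i\in C$ with $i^+\ne b$ report type $(i^+,b)$, let the predecessor of $b$ rank $b$ first, and let the agents in $R$ rank $z$ first. Every orbit of $\tau$ then passes through $b$, as required.

*Local unanimity.* At a special profile, $C$ is the only cycle of the pointing graph on $S$. If all its members were direct, $\tau$ would map each of $L$ and $R\cup\{z\}$ into itself, and would have at least two cycles. So $C$ is not a cycle of first choices.

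*Strategy-proofness.* Fix an agent and the others' reports. We may assume that some report of this agent makes the profile special. An agent outside $S$ always receives his TTC assignment, so he cannot gain.

Consider $i\in C$. All pointing paths in $S$ reach him, so at a nonspecial profile he receives his reported favorite in $S$. Suppose that $i^+\in W$ for one special report. Then all orbits of $\tau$ reach $i^+$, whatever the value of $\tau(i^+)$. So every report with favorite $i^+$ is special and has $i^+\in W$. In this case, $i$ always receives his reported favorite in $S\setminus\{i^+\}$. Otherwise, he always receives his reported favorite in $S$. In neither case can he gain.

Consider $r\in R$. As long as $\tau$ has no cycle inside $R$, every orbit that enters $R$ leaves it at $z$. Thus the number of cycles and the set $W\cap C$ do not depend on $r$'s report, and the profile remains special. The cycle $W$ enters $R$ at most once, at an object $s$ that does not depend on $r$'s report. Put $s=z$ if $W$ does not enter $R$.

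At each special profile, $r$ receives his TTC assignment in the market $R\cup\{z\}$ in which the owner of $z$ ranks $s$ first. Any other report of $r$ creates a cycle of $\tau$ inside $R$ that contains $r$. Then both $\psi$ and TTC in this smaller market give him $\tau(r)$. So $r$ always receives his TTC assignment in the smaller market, and cannot gain. ∎

Call $\mathcal D$ a **hub domain** if it satisfies Top-one Richness and there is an object $c$ such that:

- every preference ranks $c$ first or second;
- for all distinct $p,q\ne c$, some preference begins with $c,p,q$.

Hub domains satisfy Fallback Richness. If $c\notin S$, then $H(S)$ contains all pairs. If $c\in S$, then $B(S)\subseteq\{c\}$, and $(a,c)\in E(S)$ for every other $a\in S$.

**Example 1.** Let $n=5$ and $c=5$. Take a hub domain whose only preferences not ranking $c$ first begin with

$$1,c,2;\qquad 2,c,1;\qquad 3,c,4;\qquad 4,c,3.$$

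By Theorem 2, local unanimity and weak group strategy-proofness characterize TTC. By Proposition 1, with $L=\{1,2\}$, $z=3$, and $R=\{4\}$, local unanimity and strategy-proofness do not. So the bound $n\le4$ in Theorem 3 is sharp.

## 5 Strategy-proofness on general domains

**Theorem 4.** *Given a domain as an explicit list of preferences, it is coNP-hard to decide whether local unanimity and strategy-proofness characterize TTC on it. This holds even for domains satisfying Top-one Richness and Fallback Richness.*

We use Set Splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). An instance is a family $\mathcal F$ of subsets of a finite set $V$. It is **splittable** if $V$ can be partitioned into two parts that both meet every $F\in\mathcal F$. We may assume that $|V|\ge3$ and that $\mathcal F$ and its members are nonempty.

**Proof.** The objects are $c$, $z$, and the elements of $L^*=\{\ell_v:v\in V\}$ and $R^*=\{r_v:v\in V\}$. The domain has one preference for each initial segment below. Unspecified orders are arbitrary.

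| | Initial segment | For each |
|---|---|---|
| (P1) | $c,\ p,\ q$ | distinct $p,q\ne c$ |
| (P2) | $r,\ c,\ q$ | $r\in R^*$ and $q\notin\{r,c\}$ |
| (P3) | $\ell_v,\ c,\ q$, the rest of $L^*$ | $v\in V$ and $q\in(L^*\setminus\{\ell_v\})\cup\{r_v\}$ |
| (P4) | $\ell_v,\ c,\ \{\ell_w:w\in F\},\ z$ | $F\in\mathcal F$ and $v\in V\setminus F$ |
| (P5) | $z,\ c,\ r$, the rest of $R^*$ | $r\in R^*$ |
| (P6) | $z,\ c,\ \{r_w:w\in F\},\ \ell$ | $F\in\mathcal F$ and $\ell\in L^*$ |

This is a hub domain, and it can be constructed in polynomial time. We show that the two axioms characterize TTC on it if and only if the instance is not splittable.

Suppose that $(V_1,V_2)$ is a splitting, with $|V_1|\ge2$. Let $L=\{\ell_v:v\in V_1\}$, $R=\{r_v:v\in V_2\}$, and $S=L\cup\{z\}\cup R$. Rows (P3)–(P6) show that the hypotheses of Proposition 1 hold. So the axioms do not characterize TTC.

Now suppose that the instance is not splittable and that the axioms do not characterize TTC. Take an $S$-mechanism from Lemma 1. By Lemma 2, there are distinct $x,u\in B(S)$ with $(x,u),(u,x)\notin E(S)$. Hence $c\notin S$, and $H(S)$ contains all pairs. By (P2) and (P3), among pairs of distinct objects in $S$,

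$$
E(S)\text{ contains every pair that starts in }R^*\text{ and every pair within }L^*. \tag{$*$}
$$

So $\{x,u\}=\{z,\ell\}$ for some $\ell\in L^*$. Since $(\ell,z)\notin E(S)$, row (P4) implies that $\{v:\ell_v\in S\}$ meets every $F$. Since $(z,\ell)\notin E(S)$, row (P6) implies the same for $\{v:r_v\in S\}$. As there is no splitting, these two sets share an element $v$. Put $d=r_v$ and $e=\ell_v$. By (P5) and (P3),

$$(z,d),\ (e,d)\in E(S).$$

We derive a contradiction in six steps. We repeatedly use the fact that, in a tight failure, a denied member can switch to any direct report with the same favorite. He remains denied, and the failure remains tight.

**Step 1: the structure of failures.** In any tight failure, take $x,u$ as in Lemma 2(b). By $(*)$, $x\notin R^*$. Since $u$ is denied in a tight variant, also $u\notin R^*$. By $(*)$ again, they are not both in $L^*$. So one is $z$ and the other is in $L^*$. This gives three facts.

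1. No object in $R^*$ is denied in a tight failure.
2. Every failure has a tight variant in which $z$ is denied, and one in which an object in $L^*$ is denied.
3. If an object in $L^*$ is denied in a tight failure, then the member pointing to $z$ is indirect and receives $z$.

Every failing cycle contains $z$. By Lemma 1, the pointing graph at a failure therefore has only one cycle.

Call an object **safe** if it lies on no failing cycle. If the pointing path from a safe object $y$ reaches an agent, that agent can obtain $y$ by ranking it first. At a failure, every path reaches every member of the cycle. So a member who is denied $x$ receives a safe object $y$ whenever he reports type $(x,y)$.

**Step 2: $d$ is safe.** Otherwise, choose a failure of least weight among those whose cycle contains $d$. It is tight. By fact 2, we may assume that a member $i$ is denied $z$. Let him make a direct report of type $(z,d)$.

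If he receives $d$, then $d$ is denied, contrary to fact 1. If not, he cannot obtain $d$. By ranking $d$ first, he then creates a failure whose cycle is a part of the old one and contains $d$. Its weight is no larger, so it is tight by our choice. Since $d$ is denied, this again contradicts fact 1.

**Step 3: safe objects can be anchored.** Fix a failing cycle $C$. Call the reports of $S\setminus C$ **bad** if they occur in a failure with cycle $C$. An agent $y\notin C$ is **anchored at** $w\in C$ if there is a path $y=y_0,y_1,\dots,y_k=w$ in which each $y_t$ with $t<k$ is outside $C$ and reports type $(y_{t+1},y_t)$.

Every agent can obtain his endowment. So if an anchored agent does not keep his endowment, each $y_t$ with $t<k$ receives $y_{t+1}$. Then $w$ goes to a nonmember, and $C$ is not executed.

Choose bad reports with as many anchored agents as possible. We claim that every safe $y$ is anchored. Suppose not. Take a failure with these reports, and let a member who is denied $x$ report type $(x,y)$. He receives $y$.

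Starting from $y$, move repeatedly from an agent to the owner of his assignment, until reaching $C$. Let $h$ be the last unanchored nonmember on this path, and let $w$ be his assignment. Then $w$ is anchored or belongs to $C$. If $h$ switches to type $(w,h)$, he still receives $w$, so $C$ is still not executed. The new reports are bad, $h$ is anchored, and all previously anchored agents remain so. This contradicts our choice.

**Step 4: at bad reports, $d$ can be anchored only at $z$.** Suppose that $d$ is anchored at $w\ne z$. Take a tight variant in which $z$ is denied to a member with a direct report of type $(z,d)$. He receives $d$, so $w$ is denied. By fact 1, $w\in L^*$. This contradicts fact 3.

**Step 5: $e$ is safe.** Otherwise, take a shortest failing cycle containing $e$. By Steps 2–4, there are bad reports at which $d$ is anchored at $z$. Take a tight failure with these reports in which some $\ell\in L^*$ is denied.

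If $\ell\ne e$, the denied member can obtain $e$, since ranking it first closes a shorter cycle containing $e$. With a direct report of type $(\ell,e)$, he receives $e$. In either case, we obtain a tight variant in which $e$ is denied.

Let the member denied $e$ make a direct report of type $(e,d)$. He receives $d$, so $z$ goes to a nonmember. This contradicts fact 3.

**Step 6: there is no failure.** Take any failing cycle $C$, and bad reports at which both $d$ and $e$ are anchored. The path from $d$ ends at $z$. Let $h$ be its last nonmember, and let $p$ be the successor of $e$ on the path from $e$.

Take a tight variant in which a member with a direct report of type $(\ell,e)$ is denied $\ell\in L^*$. He receives $e$. So agent $e$ receives $p$, and the endpoint of $e$'s path goes to a nonmember. By fact 3, this endpoint is not $z$. The two paths are therefore disjoint.

Let agent $e$ switch to type $(h,p)$. He receives $h$ or $p$. In either case an object of $C$ goes to a nonmember, so we still have a failure, and $d$ is still anchored. Let a member who is denied some $x$ report type $(x,d)$. He receives $d$, so $h$ receives $z$. Now let $h$ switch to type $(z,e)$. He still receives $z$, so the resulting reports outside $C$ are bad.

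With these reports, take once more a tight variant in which a member with a direct report of type $(\ell',e)$ is denied $\ell'\in L^*$. He receives $e$, and by fact 3 another member receives $z$. So $h$ receives neither of his two best objects in $S$. But $e$ is safe and agent $e$ points to $h$, so $h$ can obtain $e$. This contradicts strategy-proofness. ∎

We do not know whether failures of Fallback Richness and the configuration in Proposition 1 are the only obstructions to characterizing TTC by local unanimity and strategy-proofness. Theorem 4 does not exclude this, because Proposition 1 quantifies over subsets of objects.
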